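\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Q{\mathbb{Q}}
\def\K{\mathbf{K}}
\def\E{\mathbf{E}}
\def\G{\mathbf{G}}
\def\U{\mathbf{U}}
\def\bS{\mathbf{S}}
\def\bY{\mathbf{Y}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\eps{\varepsilon}
\def\poly{\mathrm{poly}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\title{\bf Minimizing rational functions on matrix manifolds:
Polynomial-time algorithms via low-dimensional images}
\author{Claude}
\date{Autonomous unpublished manuscript}
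\maketitle

\begin{abstract}
We study the minimization of a sum of rational functions of $m$ linear forms over a
matrix manifold of high dimension. The manifold may be a Grassmannian, a set of real
symmetric or Hermitian matrices with prescribed spectrum, a rotation or unitary group,
or a product of any number of these. Its image under the $m$ forms need not be convex.
For every fixed $m$ we compute this image to accuracy $2^{-L}$, deterministically and in
time polynomial in $L$ and the input size. The same holds for the global minimum, given
a positive lower bound on the denominators. In particular, a sum of a fixed number of
trace ratios with positive definite denominators can be minimized to accuracy $2^{-L}$
in polynomial time, with the dimension of the subspace as part of the input. Fair
principal component analysis with a fixed number of groups is solved in the same sense.
This extends theorems of Barvinok and of Grigoriev and Pasechnik, in approximate form,
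to manifolds defined by an unbounded number of equations, on which optimal values can
have exponential algebraic degree. The exponent in our running time grows rapidly
with~$m$.
\end{abstract}

\section{Introduction}

\paragraph{Problem statement.}
Our subject is the problem
\begin{equation}\label{eq:main}
\rho=\min_{X\in\K}\ \sum_{i=1}^N\frac{f_i(\U(X))}{g_i(\U(X))},
\qquad \U(X)=\big(\tr(A_1X),\dots,\tr(A_mX)\big).
\end{equation}
Here $\K$ is a compact manifold of $n\times n$ matrices, $f_i$ and $g_i$ are polynomials
in $m$ variables, and each $g_i$ is positive on $\U(\K)$. The number $m$ is fixed and
$n$ is large. The model case is the \emph{sum of trace ratios}
\begin{equation}\label{eq:trace}
\min_{V\in\R^{n\times k},\ V^\top V=I_k}\ \sum_{i=1}^N
\frac{\tr(V^\top A_iV)}{\tr(V^\top B_iV)},\qquad B_i\succ0 .
\end{equation}
In this case $X=VV^\top$ runs over the Grassmannian of orthogonal projectors of rank $k$,
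and $m=2N$. For $k=1$ the objective is a sum of generalized Rayleigh quotients. In
discriminant analysis and dimension reduction one usually looks for a subspace rather
than a direction, so $k$ belongs to the input.

\paragraph{Pushforward hierarchy.}
Lasserre, Magron, Marx and Zahm \cite{LMMZ} proposed to minimize a sum of few fractions
on the image of the feasible set under the numerators and denominators. They access this
image through the moments of a pushforward measure and obtain a convergent hierarchy of
semidefinite programs whose sizes do not depend on $n$. The moments are high-dimensional
integrals, and their cost is left open in \cite{LMMZ}. We take up the question behind
that proposal: does a low-dimensional image make the problem solvable in polynomial time?
The answer depends on the feasible set. On $\{-1,1\}^n$ a single linear form already
encodes \textsc{Partition}.

\paragraph{Convex images.}
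Many positive results on matrix manifolds rest on hidden convexity. A single trace ratio
reduces to a sequence of eigenvalue problems \cite{NBS}. Convexity of joint numerical
ranges is used for sums of two Rayleigh quotients in \cite{LPSB}, and for fair principal
component analysis (PCA) with two groups in \cite{SDLB}. Two-dimensional linear images of
$SO(n)$, $n\ge3$, are convex, which settles linear optimization over rotations with one
arbitrary linear constraint \cite{RSW}. Linear programs over $n\times k$ Stiefel matrices
have an exact semidefinite relaxation when there are at most $n-k$ constraints \cite{SX}.
See also \cite{TKLL} for recent semidefinite methods for quadratic programs on these
manifolds. For general $m$ the image $\U(\K)$ is not convex, and its convex hull does not
determine $\rho$.

\paragraph{Few quadratic forms.}
Without convexity, the main tool is the theory of Barvinok \cite{Bar} and of Grigoriev
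and Pasechnik \cite{GP}; see also \cite{Bie}. It solves in polynomial time problems
described by a fixed number of quadratic functions. The constraint $V^\top V=I_k$
consists of $k(k+1)/2$ quadratic equations, so \cite{GP} applied to \eqref{eq:trace}
gives a bound of the form $n^{O(N+k^2)}$. This is polynomial only for bounded $k$.
Tantipongpipat et al.\ \cite{TSSMV} met the same restriction. They raised the question of
the complexity of fair PCA for a constant number of groups, and answered it for two
groups and for constant target dimension.

\paragraph{Contribution.}
We remove the restriction on $k$. Let $\K$ be a product of any number of the orbits listed
in Section~\ref{sec:notation}. These include the real and complex Grassmannians and flag
manifolds, and the groups $SO(r)$ and $U(r)$. For fixed $m$ and rational data, we give
deterministic algorithms, polynomial in the input size and $\log(1/\eps)$, which
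\begin{itemize}
\item compute a semialgebraic set lying between $\U(\K)$ and its $\eps$-neighborhood;
\item given a semialgebraic set $\bS$, either certify that the system $X\in\K$,
$\U(X)\in\bS$ has no solution, or solve it up to distance $\eps$;
\item solve \eqref{eq:main} to additive accuracy $\eps$, given a positive rational lower
bound on the denominators.
\end{itemize}
These are Theorems~\ref{th:image} and~\ref{th:min}. No convexity, genericity or spectral
gap is assumed, and no integral is computed. We know of no earlier polynomial bound for
\eqref{eq:trace} with fixed $N\ge2$ and arbitrary $k$, or for fair PCA with a fixed number
$m\ge3$ of groups and arbitrary $k$.

The proof has two parts. First, up to closure, $\U(\K)$ is covered by the images of
critical points of linear forms that have at most $m$ ascending directions. A generic
linear form may have exponentially many critical points on $\K$, but only $n^{O(m)}$ of
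them are of this kind. This gives an exact description of $\U(\K)$ with $O(m^2)$
parameters (Theorem~\ref{th:structure}). The description involves sums of many algebraic
functions, and such sums can have exponential degree. Indeed no exact semialgebraic
description of $\U(\K)$ over $\Q$ has polynomial degree in general
(Proposition~\ref{prop:limits}). In the second part we therefore replace each eigenvalue
by a member of a short list of \emph{polynomials} (Theorem~\ref{th:list}). The sums become
sums of rational functions, whose degrees only add.

Several ideas have earlier sources. Parametrizing solutions by their multipliers, after a
perturbation that bounds degeneracy, is the strategy of \cite{Bar,GP}. The Morse theory of
linear forms on our orbits is classical \cite{DKV}. Lemma~\ref{lem:tilt} was suggested by
Friedland's finiteness theorem for the additive inverse eigenvalue problem \cite{Fri}.
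Theorem~\ref{th:list} is an algorithmic relative of the analytic parametrizations of Yomdin
\cite{Yom} and of Binyamini and Novikov \cite{BN}; we prove it directly.

\paragraph{Organization.}
Section~\ref{sec:notation} defines the manifolds and recalls standard facts.
Section~\ref{sec:structure} describes the image exactly, and Section~\ref{sec:approx}
approximates it by rational maps. The algorithms are in Section~\ref{sec:min}, followed by
examples and limitations in Section~\ref{sec:examples} and open questions in
Section~\ref{sec:conclusion}.

\section{Notation and useful results}\label{sec:notation}

\paragraph{Orbits.}
Hermitian matrices carry the inner product $\langle A,X\rangle=\tr(AX)$ and its norm. We
write $[A,X]=AX-XA$. For a square matrix $Y$ put
$\widehat Y=\left(\begin{smallmatrix}0&Y\\Y^*&0\end{smallmatrix}\right)$. A \emph{block} is
a real vector space of Hermitian matrices, with a group acting on it by conjugation, of one
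of the following four types. In the table $r\ge2$, $h\in\R^r$ and $i<j$.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|l|l|l|l|}
\hline
type & space & group & normal form & positive roots\\ \hline
S & real symmetric, $r\times r$ & $SO(r)$ & $\diag(h)$ & $h_i-h_j$\\
H & Hermitian, $r\times r$ & $U(r)$ & $\diag(h)$ & $h_i-h_j$\\
R & $\widehat Y$, $Y\in\R^{r\times r}$ & $SO(r)\times SO(r)$ & $Y=\diag(h)$ & $h_i\pm h_j$\\
C & $\widehat Y$, $Y\in\C^{r\times r}$ & $U(r)\times U(r)$ & $Y=\diag(h)$
  & $h_i\pm h_j$; $h_1,\dots,h_r$\\ \hline
\end{tabular}
\end{center}
In types R and C the action is $Y\mapsto Q_1YQ_2^*$.

Let $\E$ be a block-diagonal direct sum of any number of blocks, and let $n$ be the size of
its matrices. Let $\G$ be the product of the groups and $\mathfrak k$ its Lie algebra. The
normal forms are the matrices $D(h)=\sum_{j=1}^\ell h_jD_j$ with $h\in\R^\ell$, where
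$\ell\le n$ is the sum of the numbers $r$. The positive roots of all the blocks form a set
$\Phi$ of linear forms on $\R^\ell$. The \emph{chamber} is
$\cC=\{h:\alpha(h)\ge0\text{ for all }\alpha\in\Phi\}$. The reflections in the hyperplanes
$\alpha=0$ generate a finite group $W$ of signed permutations. The reflections in the walls
of $\cC$ are called \emph{simple}; there are at most $\ell$ of them. Throughout,
\begin{equation}\label{eq:K}
\K=\{QD(d)Q^*:\ Q\in\G\},\qquad d\in\cC\cap\Q^\ell ,
\end{equation}
and $\U:\E\to\R^m$ is given by matrices $A_1,\dots,A_m\in\E$ with entries in
$\Q(\mathrm i)$, where $m\geq1$.

Types S and H give all matrices with a prescribed spectrum, and $d=(1,\dots,1,0,\dots,0)$
gives the Grassmannians. Types R and C with $d=(1,\dots,1)$ give $SO(r)$ and $U(r)$. Several
blocks give the product of the corresponding manifolds.

The next proposition collects standard facts about spectral and singular value
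decompositions; see \cite[Chapters VI and VII]{Kna} and \cite[Chapter 1]{Hum}.

\begin{proposition}\label{prop:facts}
\begin{itemize}
\item[(i)] Every $A\in\E$ equals $QD(h)Q^*$ for some $Q\in\G$ and a unique
$h=h(A)\in\cC$. Every $W$-orbit meets $\cC$, and each $w\in W$ is induced on normal forms by
an element of $\G$. Two commuting matrices of $\E$ can be brought to normal form by the same
element of $\G$.
\item[(ii)] There are $Z_\alpha\in\mathfrak k$ and nonzero, pairwise orthogonal
$S_\alpha\in\E$, $\alpha\in\Phi$, such that $[Z_\alpha,D(h)]=\alpha(h)S_\alpha$ for all $h$.
\item[(iii)] If $e\in Wd$ and at most $m$ roots $\alpha\in\Phi$ satisfy $\alpha(e)<0$, then
$e$ is obtained from $d$ by at most $m$ simple reflections.
\end{itemize}
\end{proposition}

In (ii) one takes the generator $Z$ of the rotations in the $(i,j)$ plane for types S and H,
and the pairs $(Z,\pm Z)$ for types R and C. For the root $h_i$ of type C one takes the
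generator of the phase of row $i$. For (iii), if $e\notin\cC$ then some simple root is
negative at $e$. Its reflection permutes the other positive roots, so it lowers the count
by one.

We write $\cD_m$ for the set of vectors obtained from $d$ by at most $m$ simple reflections.
Thus $|\cD_m|\le(n+1)^m$.

\paragraph{Regular matrices and frames.}
Call $A\in\E$ \emph{regular} if each of its blocks $A^{(b)}$ has simple spectrum. Let
$\chi_b(t)=\det(tI-A^{(b)})$ and
\[
\Pi_b(A,t)=\frac{\adj(tI-A^{(b)})}{\chi_b'(t)},
\]
extended by zero to the other blocks. At a simple eigenvalue $t$ this is the spectral
projector. For a coordinate $j$ of block $b$ define the $\E$-valued rational function
\[
R_j(A,t)=\begin{cases}\Pi_b(A,t)&\text{in types S and H},\\
\Pi_b(A,t)-\Pi_b(A,-t)&\text{in types R and C}.\end{cases}
\]
If $A=QD(h(A))Q^*$ is regular, its \emph{frame}
\begin{equation}\label{eq:frame}
F_j(A):=QD_jQ^*=R_j(A,h_j(A)),\qquad j=1,\dots,\ell,
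\end{equation}
does not depend on the choice of $Q$. It is unchanged when $A$ is multiplied by a positive
number. For $e\in Wd$ put
\[
X_e(A):=\sum_{j=1}^\ell e_jF_j(A)=QD(e)Q^*\in\K .
\]

If $j$ is the $i$-th coordinate of block $b$, then $h_j(A)$ is the $i$-th largest eigenvalue
of $A^{(b)}$. The one exception occurs in type R, when $i=r$ and $A^{(b)}=\widehat Y_b$ with
$\det Y_b<0$. Then $h_j(A)$ is the $(r+1)$-th largest eigenvalue. Since $\chi_b$ has only real
roots, Descartes' rule is exact: the number of its roots larger than $t$ is the number of sign
changes in $\chi_b(t),\chi_b'(t),\chi_b''(t),\dots$. This proves the following lemma.

\begin{lemma}\label{lem:signs}
For regular $A$ and real $t$, the sign of $t-h_j(A)$ can be computed in polynomial time from
the signs of $\chi_b(t),\chi_b'(t),\chi_b''(t),\dots$ and, in type R, of $\det Y_b$.
\end{lemma}

\paragraph{Computing in fixed dimension.}
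We use the Turing model. Matrices and polynomials are written densely, and a semialgebraic set
is given by a quantifier-free formula over $\Q$. The accuracy is $\eps=2^{-L}$.
\emph{Polynomial} means polynomial in $L$ and the bit size of the input. The symbols
$2^{\poly}$ and $2^{-\poly}$ stand for powers of two of polynomial bit size that the algorithm
can compute. We often use the following observation: a polynomial of polynomial size and its
gradient are bounded by $2^{\poly}$ on any polydisc of radius $2^{\poly}$ about the origin.

\begin{theorem}[\cite{Ren}, {\cite[Chapters 11, 13 and 14]{BPR}}]\label{th:qe}
When the total number of variables is fixed, the following tasks take polynomial time.
\begin{itemize}
\item[(i)] List the sign vectors realized at real points by a finite family of rational
polynomials, and find an algebraic point realizing each of them, to any requested number of
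bits.
\item[(ii)] Eliminate the quantifiers from a prenex formula over $\R$ whose quantifier-free part
is a polynomial-time computable Boolean function of the signs of such a family.
\end{itemize}
\end{theorem}

\section{Describing the image of an orbit}\label{sec:structure}

The aim of this section is to describe $\U(\K)$ by frames of matrices that depend on a bounded
number of parameters.

\subsection{A pencil with few multiple eigenvalues}

Put $T=2^{m+1}(m+1)!$ and
\[
C_l=D(T^{l},T^{2l},\dots,T^{\ell l}),\qquad l=1,\dots,m+1 .
\]
Write $A(\lambda)=\sum_{i=1}^m\lambda_iA_i$ and $C(\mu)=\sum_{l=1}^{m+1}\mu_lC_l$.

\begin{lemma}\label{lem:tilt}
There is $\mu\in\R^{m+1}$ such that, for every $\lambda\in\R^m$, the matrix
$A(\lambda)+C(\mu)$ has at least $n-2m$ distinct eigenvalues.
\end{lemma}

\begin{proof}
First let $\mu\in\C^{m+1}$ be nonzero, and put $h_j=\sum_l\mu_lT^{lj}$. We claim that at most
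$m$ indices $j$ satisfy $h_j\in\{0,\pm h_1,\dots,\pm h_{j-1}\}$. Suppose that
$j_1<\dots<j_{m+1}$ are such indices. Then $\mu$ lies in the kernel of a matrix
\[
\big(T^{lj_a}-s_aT^{li_a}\big)_{1\le a,l\le m+1},\qquad s_a\in\{0,\pm1\},\quad 0\le i_a<j_a .
\]
Its determinant expands into at most $T$ terms, each a power of $T$ up to sign. By the
rearrangement inequality, exactly one term has the largest exponent $\sum_a aj_a$. That term
exceeds the sum of the others in modulus. So the determinant is nonzero, which proves the claim.

Each index $j$ contributes to $C(\mu)$ either the eigenvalue $h_j$ or the two eigenvalues
$\pm h_j$. Hence $C(\mu)$ has at least $n-2m$ distinct eigenvalues for all complex $\mu\ne0$.

Let $\mathcal V$ be the set of $(\lambda,\mu)\in\C^m\times\C^{m+1}$ for which
$A(\lambda)+C(\mu)$ has fewer than $n-2m$ distinct eigenvalues. The number of distinct
eigenvalues of a matrix $M$ is the rank of $(\tr M^{i+j})_{0\le i,j<n}$. So $\mathcal V$ is an
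algebraic cone, possibly empty, and each of its irreducible components contains the origin.
We have shown that the $m$ equations $\lambda=0$ cut $\mathcal V$ down to at most the origin.
Therefore $\dim\mathcal V\le m$. The projection of $\mathcal V$ to $\C^{m+1}$ then lies in a
proper algebraic subset, which cannot contain $\R^{m+1}$.
\end{proof}

The algorithms never have to find this $\mu$. It will be one of the parameters.

\subsection{Critical points of small index}

\begin{lemma}\label{lem:index}
Let $y\in\U(\K)$, $\mu\in\R^{m+1}$ and $\eta>0$. There are $\lambda\in\R^m$, $Q\in\G$,
$h\in\cC$ and $e\in\cD_m$ such that
\[
A(\lambda)+C(\mu)=QD(h)Q^*\qquad\text{and}\qquad\|\U(QD(e)Q^*)-y\|\le\eta .
\]
\end{lemma}

\begin{proof}
For $\kappa>0$ let $X$ maximize
\[
\psi(X)=\langle C(\mu),X\rangle-\frac\kappa2\|\U(X)-y\|^2
\]
over $\K$. Comparison with a point of $\K\cap\U^{-1}(y)$ shows that
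$\kappa\|\U(X)-y\|^2$ is bounded independently of $\kappa$. Fix $\kappa$ so large that
$\|\U(X)-y\|\le\eta$. Put $\lambda=\kappa(y-\U(X))$ and $A=A(\lambda)+C(\mu)$.

For $Z\in\mathfrak k$ the curve $\exp(tZ)X\exp(-tZ)$ stays in $\K$. The first two derivatives
of $\psi$ along it give
\begin{equation}\label{eq:opt}
\langle A,[Z,X]\rangle=0,\qquad
-\langle[Z,A],[Z,X]\rangle\le\kappa\,\|\U([Z,X])\|^2 .
\end{equation}
The commutator $[X,A]$ belongs to $\mathfrak k$. Taking $Z=[X,A]$ in the equality gives
$\tr Z^2=0$, so $A$ and $X$ commute. By Proposition~\ref{prop:facts}(i) we can write
$A=QD(h)Q^*$ and $X=QD(e)Q^*$ with $e\in Wd$.

The finitely many images of $\cC$ under $W$ cover $\R^\ell$. One of them contains $h+\tau e$
for a sequence $\tau\downarrow0$. After changing $Q$ we may assume that it is $\cC$ itself.
Then $h\in\cC$, and every $\alpha\in\Phi$ with $\alpha(e)<0$ has $\alpha(h)>0$.

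Suppose that more than $m$ roots have $\alpha(e)<0$. Then there is a nonzero real vector
$(z_\alpha)$, supported on these roots, such that $Z=Q(\sum z_\alpha Z_\alpha)Q^*$ solves the
$m$ linear equations $\U([Z,X])=0$. By Proposition~\ref{prop:facts}(ii),
\[
-\langle[Z,A],[Z,X]\rangle=-\sum_\alpha z_\alpha^2\,\alpha(h)\,\alpha(e)\,\|S_\alpha\|^2>0 .
\]
This contradicts \eqref{eq:opt}. Hence $e\in\cD_m$ by Proposition~\ref{prop:facts}(iii).
\end{proof}

\subsection{With a bounded number of extra parameters}

If $A(\lambda)+C(\mu)$ is not regular, it need not determine the point $QD(e)Q^*$. We recover
this point as a limit. Fix a real basis of $\E$ made of matrices with entries in
$\{0,\pm1,\pm\mathrm i\}$. It has at most $n^2$ elements.

\begin{lemma}\label{lem:unfold}
Let $A=QD(h)Q^*$, with $Q\in\G$ and $h\in\cC$, have at least $n-2m$ distinct eigenvalues. There
is a linear combination $B$ of at most $16m^2$ basis matrices such that $A+\tau B$ is regular for
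all small $\tau>0$, and
\[
\lim_{\tau\downarrow0}F_j(A+\tau B)=QD_jQ^*,\qquad j=1,\dots,\ell .
\]
\end{lemma}

\begin{proof}
Let $h^0$ be equal to $(r,r-1,\dots,1)$ in each block, and put $B^0=QD(h^0)Q^*$. This matrix is
regular and commutes with $A$. For small $\tau>0$ the matrix $A+\tau B^0$ is regular. Its frame is
$(QD_jQ^*)_j$, because $h+\tau h^0\in\cC$.

Let $\Pi$ be the spectral projector of $A$ onto its multiple eigenvalues. Their multiplicities
$n_a\ge2$ satisfy $\sum(n_a-1)\le2m$, so $\Pi$ has rank at most $4m$. The real space $\Pi\E\Pi$
therefore has dimension at most $16m^2$, and it is spanned by the compressions of at most that
many basis matrices. Choose a combination $B$ of these with $\Pi B\Pi=\Pi B^0\Pi$.

We use first-order perturbation theory \cite[Chapter II]{Kato} in each block. Let $a$ be an
eigenvalue of $A^{(b)}$. Suppose that the compression of $B^{(b)}$ to its eigenspace has simple
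eigenvalues $\beta_1>\beta_2>\cdots$. Then the eigenvalues of $A^{(b)}+\tau B^{(b)}$ near $a$ are
$a+\tau\beta_i+o(\tau)$, and their spectral projectors tend to those of the compression. On every
multiple eigenspace, $B$ and $B^0$ have the same compression. This compression has simple
spectrum, since $B^0$ is regular and commutes with $A$. Hence $A+\tau B$ is regular for small
$\tau>0$. In each block its spectral projectors, ordered by decreasing eigenvalue, have the same
limits as those of $A+\tau B^0$.

By \eqref{eq:frame} this proves the assertion, except that the last frame element of a block of
type R is so far determined only up to sign. In such a block the sum of the elements of any frame
is $\widehat Y$ with $Y=Q_1Q_2^\top\in SO(r)$. The wrong sign along a subsequence would give a limit
with $\det Y=-1$, which is impossible.
\end{proof}

Let $p=16m^2+2m+1$. For each tuple $\sigma=(E_1,\dots,E_{16m^2})$ of basis matrices, with
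repetitions allowed, define
\[
M_\sigma(\theta)=A(\lambda)+C(\mu)+\sum_s\nu_sE_s,\qquad\theta=(\lambda,\mu,\nu)\in\R^p .
\]
Let $\Theta_\sigma$ be the set of $\theta\in[-1,1]^p$ for which $M_\sigma(\theta)$ is regular.

\begin{theorem}\label{th:structure}
The image $\U(\K)$ is the closure of the union of the $n^{O(m^2)}$ sets
\[
\big\{\U\big(X_e(M_\sigma(\theta))\big):\ \theta\in\Theta_\sigma\big\},
\]
taken over all tuples $\sigma$ and all $e\in\cD_m$.
\end{theorem}

\begin{proof}
Each of these sets lies in the compact set $\U(\K)$. Conversely, let $y\in\U(\K)$ and $\eta>0$.
Take $\mu$ from Lemma~\ref{lem:tilt}, and then $\lambda,Q,h,e$ from Lemma~\ref{lem:index}.
Lemma~\ref{lem:unfold} applies to $A=A(\lambda)+C(\mu)$ and gives
$X_e(A+\tau B)\to QD(e)Q^*$. So $\U(X_e(A+\tau B))$ is within $2\eta$ of $y$ for small $\tau>0$.
A positive multiple of $A+\tau B$ equals $M_\sigma(\theta)$ for some $\sigma$ and
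$\theta\in\Theta_\sigma$, and it has the same frame.
\end{proof}

\section{Approximating the image by rational maps}\label{sec:approx}

Theorem~\ref{th:qe} cannot yet be applied to the sets of Theorem~\ref{th:structure}. The point
$X_e(M_\sigma(\theta))$ depends on $\ell$ eigenvalues at once, and each would need its own
variable. We now remove these variables.

\subsection{Lists of polynomials for the roots of a polynomial}

\begin{theorem}\label{th:list}
Fix an integer $p\ge0$. Given $L\geq1$ and $P\in\Q(\mathrm i)[\theta_1,\dots,\theta_p,t]$, monic in
$t$, one can compute in polynomial time a list of polynomials
$q\in\Q(\mathrm i)[\theta_1,\dots,\theta_p]$ with the following property. Whenever $\theta\in\C^p$,
$\|\theta\|_\infty\le2^L$ and $P(\theta,t)=0$, some $q$ in the list satisfies
$|q(\theta)-t|\le2^{-L}$.
\end{theorem}

\begin{proof}
We use induction on $p$. For $p=0$ the task is to approximate the complex roots of a univariate
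polynomial, which takes polynomial time \cite{Pan}. Let $p\ge1$ and write $\theta=(\theta',s)$.

\emph{Step 1: normalization.} Replace $P$ by its squarefree part. It is again monic in $t$, and
it is computed in polynomial time by subresultants. Let $u$ be its degree in $t$. The case $u\le1$
is trivial, so assume $u\ge2$. The discriminant $\Delta(\theta)$ of $P$ with respect to $t$ is a
nonzero polynomial, of total degree $v$ say. Its top homogeneous part is nonzero at some point
$(k_1,\dots,k_{p-1},1)$ with $k_i\in\{0,\dots,v\}$. Substitute $\theta_i+k_is$ for $\theta_i$,
$i<p$, and increase $L$ by $\lceil\log_2(v+1)\rceil$. We may then assume that
\[
\Delta(\theta',s)=\gamma_0s^v+\text{terms of lower degree in }s,
\]
where $\gamma_0$ is a nonzero constant. Let $\mathcal Z(\theta')$ be the set of roots of
$s\Delta(\theta',s)$. It contains $0$ and has at most $v+1$ elements.

From now on $\|\theta'\|_\infty\le2^L$. Compute $M,M'\ge1$ of size $2^{\poly}$ such that, for
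$|s|\le2^{L+2}$, all roots $t$ of $P$ have $|t|\le M$, and $|\partial_sP|\le M'$ when $|t|\le M$.

\emph{Step 2: moving away from the discriminant.} Put
\[
\delta=\frac{2^{-u(L+1)}}{2(v+1)M'} .
\]
Let $|s|\le2^L$ and $P(\theta',s,t)=0$. The open discs of radius $\delta$ about the points
$s+2k\delta$, $0\le k\le v+1$, are disjoint. So one of these points, $\tilde s$, is at distance at
least $\delta$ from $\mathcal Z(\theta')$. We have $|P(\theta',\tilde s,t)|\le2^{-u(L+1)}$. Since
$P$ is monic, $P(\theta',\tilde s,\cdot)$ has a root within $2^{-L-1}$ of $t$. It therefore suffices
to construct a list that has accuracy $2^{-L-1}$ at the points where
\begin{equation}\label{eq:far}
|s|\le2^{L+1},\qquad\dist(s,\mathcal Z(\theta'))\ge\delta .
\end{equation}
The translates $q(\theta',s+2k\delta)$ of its members then form the required list.

\emph{Step 3: polynomial centers.} Apply the induction hypothesis to $s\Delta/\gamma_0$. We get
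a list of polynomials $z(\theta')$ that approximate all points of $\mathcal Z(\theta')$ within
$\delta$. Call \emph{center} any polynomial
\[
c(\theta')=z(\theta')+\omega\varrho/8,
\]
where $z$ is in this list, $\omega$ is a Gaussian integer with $|\omega|\le25$, and
$\varrho=2^j\delta\le2^{L+1}$ for an integer $j\ge0$. There are polynomially many centers.

Let $(\theta',s)$ satisfy \eqref{eq:far}, and let $P(\theta',s,t)=0$. Since
$0\in\mathcal Z(\theta')$, one of the numbers $\varrho$ satisfies
$\varrho\le\dist(s,\mathcal Z(\theta'))<2\varrho$. Some $z$ has $|s-z(\theta')|\le3\varrho$. Hence
the value $c=c(\theta')$ of some center has $|s-c|\le\varrho/8$. The closed disc of radius
$\varrho/2$ about $c$ misses $\mathcal Z(\theta')$ and lies in the disc of radius $2^{L+2}$ about
$0$. On it the roots of $P$ are holomorphic functions bounded by $M$. Let $\phi$ be the one with
$\phi(s)=t$. Cauchy's inequalities give
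\begin{equation}\label{eq:taylor}
\Big|t-\sum_{k=0}^J\frac{\phi^{(k)}(c)}{k!}(s-c)^k\Big|\le M4^{-J}.
\end{equation}
Choose $J$, polynomially bounded, so that the right side is at most $2^{-L-3}$.

\emph{Step 4: the Taylor coefficients.} Put $a=\phi(c)$ and $w=P_t(\theta',c,a)$, where the
subscripts $s,t$ denote partial derivatives. Implicit differentiation gives
$\phi^{(k)}(c)=H_k(\theta',c,a)/w^{2k-1}$ for $k\ge1$. Here $H_1=-P_s$ and
\[
H_{k+1}=P_t\,(P_t\,\partial_sH_k-P_s\,\partial_tH_k)-(2k-1)\,H_k\,(P_tP_{st}-P_sP_{tt}).
\]
Each step adds a polynomially bounded amount to the degree and to the bit size of the
coefficients. So the sum in \eqref{eq:taylor} equals $\Psi(\theta',s,c,a,1/w)$ for a polynomial
$\Psi$ that is computable in polynomial time.

The product of $|P_t(\theta',c,\cdot)|$ over the $u$ roots equals
$|\Delta(\theta',c)|\ge|\gamma_0|(\delta/2)^v$. Each factor is at most $(2M)^{u-1}$. Hence
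$2^{-\poly}\le|w|\le2^{\poly}$. Consider the numbers $w_0=2^j\omega/4$, where $\omega$ is a
Gaussian integer with $0<|\omega|\le9$ and $2^j$ runs over this range. There are polynomially many
of them, and one satisfies $|1-w/w_0|\le1/2$. For that one,
\[
\Big|\frac1w-\frac1{w_0}\sum_{k=0}^{J'}\Big(1-\frac w{w_0}\Big)^k\Big|\le\frac{2^{-J'}}{|w_0|}.
\]
All arguments of $\Psi$ are bounded by $2^{\poly}$, and so is its gradient near them. Replace
$1/w$ by this geometric sum, with $J'$ large enough and polynomially bounded. We obtain a
polynomial $\Psi_{w_0}$, depending only on the input and on $w_0$, such that
\[
|t-\Psi_{w_0}(\theta',s,c,a)|\le2^{-L-2}.
\]

\emph{Step 5: the constant term.} The number $a$ is a root of
$P(\theta',c(\theta'),\cdot)$. Because the center is a polynomial, this is a monic polynomial whose
coefficients are polynomials in the $p-1$ variables $\theta'$. It has polynomial size. Apply the
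induction hypothesis to it. Choose the accuracy $2^{-\poly}$ so that an error of this size in $a$
changes $\Psi_{w_0}$ by at most $2^{-L-2}$. We get, for each center, a list of polynomials
$\tilde a(\theta')$. The polynomials
\[
\Psi_{w_0}\big(\theta',s,c(\theta'),\tilde a(\theta')\big),
\]
over all $c$, $w_0$ and $\tilde a$, form a list with accuracy $2^{-L-1}$ on \eqref{eq:far}.

The algorithm makes polynomially many calls to the algorithm for $p-1$, on inputs of polynomial
size. The remaining work is arithmetic on polynomials of polynomial size in a bounded number of
variables. This completes the induction.
\end{proof}

\subsection{Rational charts}

Again let $p=16m^2+2m+1$. Frames do not extend continuously to the matrices that are not regular.
The next lemma allows us to stay a little away from those matrices. Let $\Delta_\sigma(\theta)\ge0$
be the product of the discriminants of the polynomials $\chi_b$ of $M_\sigma(\theta)$. Then
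$\Theta_\sigma=\{\theta\in[-1,1]^p:\Delta_\sigma(\theta)>0\}$. Put
\[
\Theta_\sigma^\delta=\{\theta\in[-1,1]^p:\ \Delta_\sigma(\theta)\ge\delta\}.
\]
We abbreviate $F_j(M_\sigma(\theta))$ to $F_j(\theta)$, and likewise for $h_j$, $R_j$ and $X_e$.

\begin{lemma}\label{lem:gap}
Fix $m$. Given $\sigma$ with $\Theta_\sigma\neq\emptyset$ and a rational $\eta>0$, one can compute in
polynomial time a rational $\delta>0$ with the following property. For every
$\theta\in\Theta_\sigma$ there is $\bar\theta\in\Theta_\sigma^\delta$ such that
$\|F_j(\theta)-F_j(\bar\theta)\|\le\eta$ for all $j$.
\end{lemma}

\begin{proof}
The frames $(F_j(\theta))_j$, $\theta\in\Theta_\sigma$, form a bounded set. So finitely many of them
form an $\eta$-net of it, and every sufficiently small $\delta>0$ has the property. For
$\delta>0$ the property reads
\begin{multline*}
\forall\theta\in\Theta_\sigma\ \ \exists\bar\theta\in\Theta_\sigma^\delta\ \ \forall t,\bar t\in\R:\\
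\bigwedge_{j=1}^\ell\Big[\big(t=h_j(\theta)\text{ and }\bar t=h_j(\bar\theta)\big)\ \Rightarrow\
\|R_j(\theta,t)-R_j(\bar\theta,\bar t)\|^2\le\eta^2\Big].
\end{multline*}
The same two variables $t,\bar t$ serve for all $j$, so the formula has $2p+3$ variables in total.
After clearing denominators, Lemma~\ref{lem:signs} shows that it has the form required in
Theorem~\ref{th:qe}(ii). Elimination describes the admissible $\delta$ by the signs of univariate
polynomials of polynomial size. Any positive $\delta$ smaller than all their positive roots is
admissible, and Cauchy's root bound provides one.
\end{proof}

Let $\Lambda\ge1$ be an integer of polynomial bit size that bounds the operator norm of $\U$.

\begin{theorem}\label{th:charts}
Fix $m$. Given $\K$, $\U$ and $\eps$, one can compute in polynomial time a list of pairs
$(\Omega,\widetilde X)$ with the following properties.
\begin{itemize}
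\item[(i)] $\Omega\subseteq[-1,1]^p$ is semialgebraic, and $\widetilde X:\Omega\to\E$ is a rational
map whose denominators have modulus at least $2^{-\poly}$ on $\Omega$.
\item[(ii)] $\dist(\widetilde X(\theta),\K)\le\eps$ for all $\theta\in\Omega$.
\item[(iii)] For every $y\in\U(\K)$ there are a pair $(\Omega,\widetilde X)$ and a point
$\theta\in\Omega$ such that $\|\U(\widetilde X(\theta))-y\|\le\eps$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\eta=\eps/(3\Lambda(1+\|d\|_1))$. Go through the tuples $\sigma$ for which $\Delta_\sigma$ is not
identically zero, and compute $\delta$ by Lemma~\ref{lem:gap}.

The number $\Delta_\sigma(\theta)$ is the product of the $n$ numbers $|\chi_b'(t)|$, where $t$ runs
over the eigenvalues of each block $b$. Each factor is at most $2^{\poly}$. On
$\Theta_\sigma^\delta$ each is therefore at least $2^{-\poly}$. So we can compute
$\zeta=2^{-\poly}$ such that, for $\theta\in\Theta_\sigma^\delta$ and real $t$,
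\begin{equation}\label{eq:stable}
|t-h_j(\theta)|\le\zeta\quad\Longrightarrow\quad\|R_j(\theta,t)-F_j(\theta)\|\le\eta,
\end{equation}
and such that the denominators of $R_j(\theta,t)$ then have modulus at least $2^{-\poly}$.

Apply Theorem~\ref{th:list} to $\det(tI-M_\sigma(\theta))$ with accuracy $\zeta$, and take real
parts of the coefficients. For every $\theta\in\Theta_\sigma^\delta$ and every $j$, some polynomial
$q$ of the list satisfies
\begin{equation}\label{eq:good}
q(\theta)-\zeta\le h_j(\theta)\le q(\theta)+\zeta .
\end{equation}
By Lemma~\ref{lem:signs}, the truth of \eqref{eq:good} for all pairs $(j,q)$ is determined by the signs
of polynomially many polynomials in $\theta$. These are the determinants $\det Y_b(\theta)$, and the
$\chi_b$ and their derivatives evaluated at $q(\theta)\pm\zeta$. Add to this family the polynomials
that define $\Theta_\sigma^\delta$. Theorem~\ref{th:qe}(i) partitions $\Theta_\sigma^\delta$ into
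polynomially many sets $\Omega$ on which all the signs are constant.

For each $\Omega$ and each $j$, read off a polynomial $q_j$ that satisfies \eqref{eq:good} throughout
$\Omega$. For each $e\in\cD_m$, output $\Omega$ together with
\[
\widetilde X(\theta)=\sum_{j=1}^\ell e_j\,R_j\big(\theta,q_j(\theta)\big).
\]
This is a sum of $\ell$ rational maps of polynomial size in $p$ variables. It has polynomial size and
satisfies (i). Since $\|e\|_1=\|d\|_1$, \eqref{eq:stable} gives
\begin{equation}\label{eq:close}
\|\widetilde X(\theta)-X_e(\theta)\|\le\eps/(3\Lambda),\qquad\theta\in\Omega,
\end{equation}
which proves (ii).

For (iii), Theorem~\ref{th:structure} gives $\sigma$, $e$ and $\theta\in\Theta_\sigma$ with
$\|\U(X_e(\theta))-y\|\le\eps/3$. Replacing $\theta$ by the point $\bar\theta$ of
Lemma~\ref{lem:gap} changes $\U(X_e(\theta))$ by at most $\eps/3$. The point $\bar\theta$ lies in
some $\Omega$, and \eqref{eq:close} accounts for the last $\eps/3$.
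\end{proof}

\section{Minimizing a sum of rational functions}\label{sec:min}

\subsection{Computing the image}

\begin{theorem}\label{th:image}
Fix $m$. Let $\K$ be an orbit \eqref{eq:K}, let $\U:\E\to\R^m$ be a rational linear map, and let
$\eps=2^{-L}$. The following tasks take deterministic polynomial time.
\begin{itemize}
\item[(i)] Compute a semialgebraic set $\bY\subset\R^m$ such that
\[
\U(\K)\subseteq\bY\subseteq\{y:\ \dist(y,\U(\K))\le\eps\}.
\]
\item[(ii)] Given a semialgebraic set $\bS\subseteq\R^m$, either assert correctly that
$\U(\K)\cap\bS=\emptyset$, or return a rational matrix $\bar X\in\E$ with
$\dist(\bar X,\K)\le\eps$ and $\dist(\U(\bar X),\bS)\le\eps$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Apply Theorem~\ref{th:charts} with an accuracy $\eps'\le\eps/(2\Lambda)$. Let $\bY$ be the union,
over all pairs $(\Omega,\widetilde X)$, of the sets
\[
\{y:\ \exists\theta\in\Omega,\ \|y-\U(\widetilde X(\theta))\|\le\eps'\}.
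\]
Each is defined with $m+p$ variables, so Theorem~\ref{th:qe}(ii) computes it. The first inclusion is
Theorem~\ref{th:charts}(iii). The second follows from Theorem~\ref{th:charts}(ii), since
$(1+\Lambda)\eps'\le\eps$.

(ii) If $\bY\cap\bS$ is empty, so is $\U(\K)\cap\bS$. Otherwise Theorem~\ref{th:qe}(i) finds a pair
$(\Omega,\widetilde X)$ and an algebraic point $(y,\theta)\in\bS\times\Omega$ with
$\|y-\U(\widetilde X(\theta))\|\le\eps'$. By Theorem~\ref{th:charts}(i), polynomially many bits of
$\theta$ suffice to compute a rational $\bar X\in\E$ within $\eps'$ of $\widetilde X(\theta)$. Then
$\dist(\bar X,\K)\le2\eps'$ and $\|\U(\bar X)-y\|\le(1+\Lambda)\eps'$.
\end{proof}

\subsection{Computing the minimum}

Write $\varphi=\sum_{i=1}^Nf_i/g_i$. In the next theorem $N$ and the degrees are part of the input.

\begin{theorem}\label{th:min}
Fix $m$, and let $\K$, $\U$ and $\eps$ be as in Theorem~\ref{th:image}. Suppose that we are given
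$f_i,g_i\in\Q[y_1,\dots,y_m]$ and a rational $\gamma>0$ such that every $g_i\ge\gamma$ on $\U(\K)$.
One can compute in deterministic polynomial time:
\begin{itemize}
\item[(i)] a rational number $a$ with $|a-\rho|\le\eps$;
\item[(ii)] a rational matrix $\bar X\in\E$ such that every point $X\in\K$ nearest to $\bar X$
satisfies $\|X-\bar X\|\le\eps$ and $\varphi(\U(X))\le\rho+\eps$.
\end{itemize}
\end{theorem}

\begin{proof}
Compute $\eta_0=2^{-\poly}$ and $\Gamma=2^{\poly}\ge1$ such that $g_i\ge\gamma/2$ and
$\|\nabla\varphi\|\le\Gamma$ at all points within $\eta_0$ of $\U(\K)$. Choose $\eta=2^{-\poly}$ with
$4\Lambda\eta\le\min(\eta_0,\eps/\Gamma)$.

(i) Let $\bY$ be the set of Theorem~\ref{th:image}(i) for the accuracy $\eta$. Then
$\rho-\Gamma\eta\le\inf_{\bY}\varphi\le\rho$. Over a common denominator $\varphi$ has polynomial size,
because $m$ is fixed. Bisection and Theorem~\ref{th:qe} give a rational $a$ with
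$0\le a-\inf_{\bY}\varphi\le\Gamma\eta$. Thus $|a-\rho|\le\Gamma\eta\le\eps$.

(ii) The set $\bS=\{y:\ g_i(y)>0\text{ for all }i,\ \varphi(y)\le a+\Gamma\eta\}$ meets $\U(\K)$. So the
algorithm of Theorem~\ref{th:image}(ii), run with accuracy $\eta$, returns a matrix $\bar X$. If
$X\in\K$ is nearest to $\bar X$, then $\|X-\bar X\|\le\eta$ and
$\dist(\U(X),\bS)\le2\Lambda\eta<\eta_0$. Therefore
\[
\varphi(\U(X))\le a+\Gamma\eta+2\Lambda\Gamma\eta\le\rho+4\Lambda\Gamma\eta\le\rho+\eps.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:lip}
The proof uses only that $\varphi$ has a semialgebraic graph of polynomial size and a known Lipschitz
bound $2^{\poly}$ near $\U(\K)$. It applies to every such objective.
\end{remark}

\begin{corollary}\label{cor:trace}
Fix $N$. For rational symmetric matrices $A_i$ and $B_i\succ0$, and any $1\le k<n$, problem
\eqref{eq:trace} can be solved to accuracy $2^{-L}$, in the sense of Theorem~\ref{th:min}, in time
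polynomial in $n$, $L$ and the bit size of the data.
\end{corollary}

\begin{proof}
Take one block of type S, let $d$ have $k$ ones and $n-k$ zeros, and let $m=2N$. On $\K$ we have
$\tr(B_iX)\ge\lambda_{\min}(B_i)\ge\det B_i/(\tr B_i)^{n-1}$, which provides $\gamma$.
\end{proof}

\section{Examples and limitations}\label{sec:examples}

\subsection{Examples}

\begin{example}[Fair PCA]
Let $A_1,\dots,A_m$ be rational covariance matrices of $m$ groups and $c_1,\dots,c_m$ rational offsets.
Fair PCA \cite{TSSMV} maximizes $\min_i(\tr(A_iX)-c_i)$ over the orthogonal projectors $X$ of rank $k$.
Its semidefinite relaxation can have a gap as soon as $m=3$. By Remark~\ref{rem:lip}, for every fixed
$m$ the problem is solvable to accuracy $2^{-L}$ in polynomial time, with $k$ part of the input and
without increasing the rank.
\end{example}

\begin{example}[Rotations with few constraints]
Minimize a linear form over $SO(r)$ or $U(r)$ subject to a fixed number of arbitrary linear equations
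and inequalities. Apply Theorem~\ref{th:image}(ii), with bisection on the objective value. In polynomial
time we either certify infeasibility, or find a matrix within $\eps$ of the group that violates the
constraints by at most $\eps$ and whose value is at most the optimum plus $\eps$. A real
$r\times k$ Stiefel matrix with $k<r$ consists of the first columns of a rotation, so Stiefel manifolds
are covered too. For $O(r)$ one treats the two components separately.
\end{example}

\begin{example}[Many spheres]
Let $x_1,\dots,x_s$ be real or complex unit vectors, with $s$ part of the input. The matrices $x_bx_b^*$
run over a product of Grassmannians. So Theorems~\ref{th:image} and~\ref{th:min} apply to any fixed number
of quadratic forms $\sum_{b=1}^sx_b^*A_{i,b}x_b$. A direct use of \cite{GP} would put $s$ in the exponent.
Likewise $SO(2)^s$ covers a fixed number of linear forms in $s$ complex variables of modulus one.
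\end{example}

\subsection{Limitations}

Theorem~\ref{th:image} is approximate, its groups are connected, and it requires $m$ to be fixed. Each
restriction has a reason.

\begin{proposition}\label{prop:limits}
\begin{itemize}
\item[(i)] For $m=1$ and the Grassmannian of rank $k$ in $\R^{2k}$, there are inputs of size polynomial in
$k$ for which every quantifier-free description of $\U(\K)$ over $\Q$ contains a polynomial of degree at
least $2^k$.
\item[(ii)] The task of Theorem~\ref{th:image}(ii) is NP-hard for $m=1$ if $\K$ is replaced by the
disconnected product $O(1)^s=\{-1,1\}^s$.
\item[(iii)] The same task is NP-hard on Grassmannians of rank one if $m$ is part of the input.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $A_1$ be block diagonal with the $k$ blocks
$\left(\begin{smallmatrix}a_j&b_j\\b_j&-a_j\end{smallmatrix}\right)$. The right endpoint of $\U(\K)$ is the
sum of its $k$ largest eigenvalues, namely $\sum_j(a_j^2+b_j^2)^{1/2}$. Choose integers $a_j,b_j$ so that the
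numbers $a_j^2+b_j^2$ are the first $k$ primes congruent to $1$ modulo $4$. The endpoint then has degree $2^k$
over $\Q$. Any description of $\U(\K)$ contains a nonzero polynomial that vanishes there.

(ii) For an integer vector $a$, take $\U(x)=a^\top x$ and $\bS=\{0\}$. The values of $\U$ on
$\{-1,1\}^s$ are integers, so an answer with $\eps(1+\|a\|)<1$ decides \textsc{Partition}.

(iii) On unit vectors $x\in\R^s$ take the forms $x_1^2,\dots,x_s^2,(a^\top x)^2$, and let $\bS$ be the point
$(1/s,\dots,1/s,0)$. A partition of $a$ gives an exact solution. Conversely, for a suitable
$\eps=2^{-\poly}$, the signs of the coordinates of an approximate solution give a partition.
\end{proof}

The construction in (i) also shows that an exact membership test for $\U(\K)$ would compare the length of a
polygonal path with integer vertices with a given integer. This is the sum-of-square-roots difficulty noted
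in \cite{GGJ}.

\section{Conclusion}\label{sec:conclusion}

On the orbits \eqref{eq:K}, an image of fixed dimension is enough to make global minimization polynomial in
the input size and the number of requested bits, once the denominators have a known positive lower bound. For
these feasible sets, the reduction of dimension sought in \cite{LMMZ} can thus be carried out with a
complexity guarantee and without computing moments.

The result is theoretical. The exponent is compounded at each of the $O(m^2)$ levels of the recursion in
Theorem~\ref{th:list}, and we have not tried to make it small. It is natural to ask for a running time
$(nL)^{O(m)}$, up to a polynomial in the bit size, which would match what is known on the sphere. Another
question is whether the description in Theorem~\ref{th:structure} leads to a practical method for two or three
fractions, for instance by providing reference measures for the pushforward hierarchy that require only
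low-dimensional integration.

\end{document}
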